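\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{How Many Integrals Describe an Activation Function?\\ Optimal Signatures and Depth-Uniform Stability for Deep Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signature compresses an activation function into finitely many numbers, from which the behavior of deep networks is to be read off. We determine how many numbers are needed. For activations of bounded slope variation, consider the least dimension of a continuous signature that determines infinite-width kernels up to depth $L$ with error $\eps$. We prove matching upper and lower bounds
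\[
N_{\mathrm F}\asymp\log^2\frac1\eps,\qquad
N_{\mathrm T}\asymp\log\frac1\eps\,\log\frac L\eps,\qquad
N_{\mathrm U}\asymp L+\log^3\frac1\eps
\]
for the forward kernel of normalized networks with identical layers, for the forward and tangent kernels of normalized architectures, and for the forward kernel without normalization, respectively. The first law holds even for $L=\infty$, in the ordered phase, in the chaotic phase and at criticality. It follows from a Lipschitz estimate for iterated kernel maps whose constant does not depend on depth. The optimal signatures are explicit lists of two-point Gaussian integrals. One-point integrals are exponentially less efficient: any signature built from them needs $\Omega(\eps^{-1/4})$ coordinates for a single layer. This applies to the nine-dimensional signature of Mali, Hall, Williams and Richards, evaluated at any collection of scales.
\end{abstract}

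\section{Introduction}\label{sec:intro}

An activation function is an infinite-dimensional object, but the theory of wide networks usually describes it by a few numbers. Two Gaussian moments locate the edge of chaos \cite{poole,schoenholz}. A few Taylor coefficients define universality classes \cite{roberts}. Kernel shaping selects an activation by imposing a short list of scalar conditions \cite{martens,zhang}. The hope behind these descriptions is that activations which share the right statistics are interchangeable in a deep network.

\vspace{0.5em}
\noindent\textbf{From moments to signatures.}
Mali, Hall, Williams and Richards \cite{mali} turned this hope into a program. They assign to an activation $\phi$ the signature
\[
\cS_\sigma(\phi)=\big(m_1,g_1,g_2,m_2,\eta,\alpha_+,\alpha_-,\TV(\phi'),C(\phi)\big).
\]
It consists of five Gaussian moments of $\phi$ and $\phi'$ at scale $\sigma$, the two asymptotic slopes, the total variation of the slope, and the supremum of a tail-compensated primitive. They argue that nine coordinates suffice, and are nearly minimal, for their stability criteria and kernel bounds, and they propose designing activations by prescribing signatures.

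\vspace{0.5em}
\noindent\textbf{The dimension question.}
For such a design to be reliable, two activations with the same signature must give nearly the same deep kernel. Does any finite signature have this property, and how long must it be? There are two obstacles. When $\phi$ has kinks, its Hermite expansion converges only polynomially. In the chaotic phase, a small error in one layer can also be amplified exponentially by later layers.

\vspace{0.5em}
\noindent\textbf{Two-point signatures.}
We overcome both with the integrals $\E[\phi(X)\phi(Y)]$, taken at correlations that cluster geometrically at $\pm1$. One quantity, the gap between the kernel map and its tangent line, controls both the error of interpolating these integrals and the rate at which a layer forgets earlier errors. The two effects balance, so errors do not accumulate with depth.

\vspace{0.5em}
\noindent\textbf{Contributions.}
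\begin{enumerate}
\item \textbf{Optimal dimension at infinite depth:} $\Theta(\log^2(1/\eps))$ coordinates are necessary and sufficient for the forward kernels of normalized plain and residual networks, at all depths simultaneously.
\item \textbf{Depth-uniform stability:} The deep kernel is a Lipschitz function of the one-layer kernel in a weighted norm, uniformly in depth and hyperparameters (Theorem~\ref{thm:stab}).
\item \textbf{The cost of gradients:} With the tangent kernel included, the optimal dimension is $\Theta(\log(1/\eps)\log(L/\eps))$. For identical layers, the dependence on $L$ arises only near the edge of chaos.
\item \textbf{The role of normalization:} Without it, the optimal dimension is $\Theta(L+\log^3(1/\eps))$.
\item \textbf{A barrier for one-point statistics:} Local signatures need polynomially many coordinates, even near GELU (Theorem~\ref{thm:local}).
\end{enumerate}

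\noindent\textbf{Paper organization.}
Section~\ref{sec:prelim} introduces the kernels. Section~\ref{sec:signature} states the main theorem and constructs the signature. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Activations and Their Duals}

Let $X,Y$ be standard normal variables with correlation $\rho$, and let $a_k$ be the coefficients of $\phi$ in the orthonormal Hermite basis. The \emph{dual activation} \cite{daniely} is
\[
\kappa_\phi(\rho):=\E[\phi(X)\phi(Y)]=\sum_{k\ge0}a_k^2\rho^k,\qquad\text{and}\qquad \kappa_\phi'=\kappa_{\phi'}.
\]
In the notation of \cite{mali} at $\sigma=1$, we have $\kappa(0)=m_1^2$, $\kappa'(0)=g_1^2$, $\kappa(1)=m_2$ and $\kappa'(1)=g_2^2$. We also write $\hat\kappa:=\kappa/\kappa(1)$ and $\kappa(q,\rho):=\E[\phi(\sqrt qX)\phi(\sqrt qY)]$.

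\begin{definition}[Activation class]
The class $\cA$ consists of the locally absolutely continuous $\phi:\R\to\R$ with
\[
\TV(\phi')\le V,\qquad m_2\le V,\qquad m_2-m_1^2-g_1^2=\sum_{k\ge2}a_k^2\ge 1/V .
\]
\end{definition}

Every non-affine activation with $\TV(\phi')<\infty$ belongs to $\cA$ once $V$ is large. This covers ReLU, leaky-ReLU, $\tanh$, sigmoid, Swish, GELU, Mish and TeLU.

\paragraph{Notation.}
We fix any $V$ above a sufficiently large absolute constant. The constants $c,C>0$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $V$ and may change from line to line. For a correlation $\rho$ we put $t:=1-|\rho|$, and likewise with subscripts. Since $\E\phi'(X)=a_1$, every $\phi\in\cA$ satisfies $|\phi(0)|+\|\phi'\|_\infty\le C$.

\begin{lemma}[Endpoint regularity]\label{lem:end}
If $\TV(\phi')\le C$, then $|\kappa'(\rho)-\kappa'(\pm1)|\le C\sqrt t$ for $\pm\rho\ge0$. Moreover $\sum_{k>K}ka_k^2\le CK^{-1/2}$ for every integer $K\ge1$.
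\end{lemma}

\begin{proof}
The coefficients of $\kappa'$ are nonnegative, so it suffices to treat $\rho\ge0$. By Cauchy--Schwarz,
\[
\kappa'(1)-\kappa'(\rho)=\tfrac12\E(\phi'(X)-\phi'(Y))^2\le\tfrac12\TV(\phi')\int\mathbb P(x\text{ lies between }X\text{ and }Y)\,d|\phi''|(x).
\]
The variables $(X+Y)/2$ and $(X-Y)/2$ are independent. The first has bounded density and the second has variance $t/2$, so the probability is at most $C\sqrt t$. Taking $t=1/K$ gives the tail bound.
\end{proof}

\subsection{The Tangent Gap}

Let $F(\rho)=\sum p_k\rho^k$ with $p_k\ge0$ and $F(1)<\infty$. We call $F$ a \emph{generating function} if $F(1)=1$. The \emph{tangent gap} of $F$ is
\[
B_F(t):=F(1)-F(1-t)-tF'(1-t),\qquad 0<t\le1.
\]

\begin{lemma}[Gap inequalities]\label{lem:gap}
We have
\begin{equation}\label{eq:gap}
B_F(t)=\sum_{j\ge2}\frac{F^{(j)}(1-t)}{j!}\,t^j\ \ge\ t^2\sum_{k\ge2}p_k .
\end{equation}
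If $F$ is a generating function and $|\rho|<1$, then
\begin{equation}\label{eq:contract}
1-|F(\rho)|\ge t|F'(\rho)|+B_F(t),\qquad 1-|F(\rho)|\ge t\sum_{k\ge1}p_k .
\end{equation}
\end{lemma}

\begin{proof}
The identity is Taylor's expansion at $1-t$. The gap of $\rho^k$ is $\mathbb P(\mathrm{Bin}(k,t)\ge2)$, which is at least $t^2$ for $k\ge2$. For \eqref{eq:contract}, use $|F(\rho)|\le F(1-t)$ and $|F'(\rho)|\le F'(1-t)$.
\end{proof}

\subsection{Three Prediction Tasks}

We use the standard infinite-width recursions \cite{daniely,poole,lee,jacot,yang}. A network is \emph{normalized} if all its preactivations have unit variance. This includes a network started at an equilibrium $q^\star>0$ of its variance recursion, after replacing $\phi$ by $\phi(\sqrt{q^\star}\,\cdot)$.

\begin{definition}[Task F: forward kernel]
Given bias, skip and branch weights $b,r,w\ge0$ with $b+r+w=1$, an input correlation $\rho_0\in[-1,1]$ and a depth $\ell\le L$, predict $\rho_\ell$, where
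\begin{equation}\label{eq:block}
\rho_{\ell+1}=b+r\rho_\ell+w\hat\kappa(\rho_\ell).
\end{equation}
Plain networks have $r=0$. We allow $L=\infty$, which means all finite depths.
\end{definition}

\begin{definition}[Task T: forward and tangent kernels]
An \emph{architecture} is a finite directed acyclic graph whose nodes $v$ carry pairs $(\rho_v,\Theta_v)$.
\begin{itemize}
\item A source has a given $\rho_v\in[-1,1]$ and $\Theta_v=0$. A bias is a source with $\rho_v=1$.
\item A sum node has $\rho_v=\sum_u\lambda_{uv}\rho_u$ and $\Theta_v=\sum_u\lambda_{uv}(\Theta_u+c_{uv}\rho_u)$. Here $(\lambda_{uv})_u$ is a probability vector on the parents, and $c_{uv}\ge0$ is a learning rate, equal to zero on a skip connection.
\item An activation node with parent $u$ has $\rho_v=\hat\kappa(\rho_u)$ and $\Theta_v=\hat\kappa'(\rho_u)\Theta_u$.
\end{itemize}
The depth is the largest number of activation nodes on a path. Let $\bar\Theta_v$ be $\Theta_v$ divided by its value when all sources equal $1$, provided that this value is positive. The task is to predict $\rho_v$ and $\bar\Theta_v$ for all inputs and all architectures of depth at most $L$.
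\end{definition}

\begin{definition}[Task U: unnormalized kernel]
For two inputs with common variance $q_0$ and correlation $\rho_0$, predict the covariance $q_\ell\rho_\ell$ for $\ell\le L$, where
\[
q_{\ell+1}=\sigma_W^2\kappa(q_\ell,1)+\sigma_b^2,\qquad q_{\ell+1}\rho_{\ell+1}=\sigma_W^2\kappa(q_\ell,\rho_\ell)+\sigma_b^2 .
\]
Two activations are compared at all $(\sigma_W,\sigma_b,q_0,\rho_0,\ell)$ for which both keep $q_0,\dots,q_\ell$ in $[1/2,2]$.
\end{definition}

\section{Signature Dimension and the Two-Point Signature}\label{sec:signature}

\subsection{Definitions and Main Theorem}

\begin{definition}[Sufficient signature]
A \emph{signature of dimension $N$} is a map $S:\cA\to\R^N$ that is continuous on the intersection of $\cA$ with every finite-dimensional space of functions. It is \emph{$\eps$-sufficient} for a task if $S(\phi)=S(\psi)$ implies that every quantity in the task differs by at most $\eps$ between $\phi$ and $\psi$. The least such dimensions for the three tasks are denoted $N_{\mathrm F}(\eps,L)$, $N_{\mathrm T}(\eps,L)$ and $N_{\mathrm U}(\eps,L)$.
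\end{definition}

The coordinates may be nonlinear, and they need not be integrals. Some regularity must be required, since the digits of one real number could otherwise encode $\phi$.

\begin{theorem}[Optimal signature dimension]\label{thm:main}
There is $\eps_0>0$ such that, for all $0<\eps\le\eps_0$ and all integers $L\ge1$,
\[
\boxed{\;N_{\mathrm F}(\eps,L)\asymp\log^2\frac1\eps,\qquad
N_{\mathrm T}(\eps,L)\asymp\log\frac1\eps\,\log\frac L\eps,\qquad
N_{\mathrm U}(\eps,L)\asymp L+\log^3\frac1\eps.\;}
\]
The first formula also holds for $L=\infty$. All three lower bounds hold already for plain networks with identical layers.
\end{theorem}

\begin{definition}[Two-point signature]
For $\delta,\tau\in(0,1/2)$ put $n=\lceil\log_3(72/\delta)\rceil$ and $J=n\big(1+\lceil\log_{8/7}(1/\tau)\rceil\big)$. With $\varrho_j:=1-(7/8)^{j/n}$, define
\[
S_{\delta,\tau}(\phi):=\Big(\kappa_\phi(\pm1),\ \kappa_\phi'(\pm1),\ \big(\kappa_\phi(\pm\varrho_j)\big)_{0\le j\le J}\Big).
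\]
Its dimension is $O(\log(1/\delta)\log(1/\tau))$.
\end{definition}

\subsection{Interpolation Relative to the Gap}

\begin{lemma}[Relative interpolation]\label{lem:interp}
Suppose that $S_{\delta,\tau}(\phi)=S_{\delta,\tau}(\psi)$, and let $D=\kappa_\psi-\kappa_\phi$. If $t=1-|\rho|\ge\tau$, then
\[
|D(\rho)|+t|D'(\rho)|\le\delta\min\{B_{\kappa_\phi}(t),B_{\kappa_\psi}(t)\}.
\]
\end{lemma}

\begin{proof}
Let $A$ be the left side and let $B$ be the sum of the two gaps. Consider $f(\zeta)=D(\rho+t\zeta)$ on the unit disc. Both dual activations satisfy $|\kappa^{(j)}(\rho)|\le\kappa^{(j)}(1-t)$, so \eqref{eq:gap} gives $|f|\le A+B$.

The interval $[7t/8,t]$ contains at least $n$ of the numbers $1-\varrho_j$. Hence $f$ has $n$ zeros in the disc $|\zeta|\le1/8$. On this disc, each of the corresponding Blaschke factors has modulus at most $16/63<1/3$. Dividing by these factors and applying the maximum principle gives $|f|\le3^{-n}(A+B)$ there. By Cauchy's estimate,
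\[
A=|f(0)|+|f'(0)|\le9\cdot3^{-n}(A+B)\le\tfrac\delta8(A+B),
\]
and so $A\le\delta B/4$. Since $D(1)=0$, this bound at the point $|\rho|$ shows that the two gaps differ by at most $B/8$. Thus $B$ is at most three times the smaller gap.
\end{proof}

We compare two activations along the segment $\kappa_\theta:=\kappa_\phi+\theta D$, $\theta\in[0,1]$. The gap is affine in $\theta$, and $D$ and $D'$ vanish at $\pm1$. For activations with equal signatures and with $m_2,\TV(\phi')\le C$, Lemmas~\ref{lem:end} and~\ref{lem:interp} therefore give
\begin{equation}\label{eq:err}
|D(\rho)|+t|D'(\rho)|\le\delta B_{\kappa_\theta}(t)\,\mathbf 1_{\{t\ge\tau\}}+Ct^{3/2}\,\mathbf 1_{\{t<\tau\}}.
\end{equation}
Because $B_{\kappa_\theta}(t)\le t\kappa_\theta'(1)\le Ct$, the choice $\tau=\delta^2$ yields
\begin{equation}\label{eq:err2}
|D'(\rho)|\le C\delta,\qquad |D(\rho)|\le C\sqrt\delta\;t^{5/4}\qquad(-1\le\rho\le1).
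\end{equation}

\section{Depth-Uniform Stability from Two-Point Signatures}\label{sec:upper}

\subsection{Forward Kernels at Every Depth}

\begin{theorem}[Depth-uniform Lipschitz stability]\label{thm:stab}
Let $\kappa,\tilde\kappa$ be generating functions, each with mass at least $\nu>0$ on degrees $k\ge2$. Suppose that $|\kappa(\rho)-\tilde\kappa(\rho)|\le\delta(1-|\rho|)^{5/4}$ on $[-1,1]$. Then their orbits under \eqref{eq:block} from a common starting point satisfy
\[
|\rho_L-\tilde\rho_L|\le17\,\delta/\nu\qquad\text{for all }L,\ \rho_0\text{ and }(b,r,w).
\]
\end{theorem}

\begin{proof}
We may assume that $w>0$ and, by continuity, that $|\rho_0|<1$. Put $\eta=\delta/\nu$ and $\mu=w\nu$. Let $F$ be the map \eqref{eq:block} built from $(1-\theta)\kappa+\theta\tilde\kappa$, and let $\rho_\ell$ be its orbit. It suffices to prove $|\partial_\theta\rho_L|\le17\eta$ for each $\theta\in[0,1]$.

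Lemma~\ref{lem:gap} gives $t_{\ell+1}\ge\mu t_\ell>0$ and $t_\ell|F'(\rho_\ell)|\le t_{\ell+1}-\mu t_\ell^2$. By the chain rule, the relative sensitivity $e_\ell:=|\partial_\theta\rho_\ell|/t_\ell$ satisfies $e_0=0$ and
\[
e_{\ell+1}\le\Big(1-\frac{\mu t_\ell^2}{t_{\ell+1}}\Big)e_\ell+\frac{\mu t_\ell^2}{t_{\ell+1}}\cdot\eta t_\ell^{-3/4}.
\]
The right side is a convex combination. We use three consequences:
\begin{itemize}
\item[(a)] $e_{\ell+1}\le\max\{e_\ell,\eta t_\ell^{-3/4}\}$.
\item[(b)] $e_{\ell+1}\le e_\ell+\eta$, because $t_{\ell+1}\ge\mu t_\ell$.
\item[(c)] If $t_{\ell+1}\ge(1+\mu a)t_\ell$ for some $a>0$, then
\[
e_{\ell+1}-e_\ell\le\frac\eta a\,t_\ell^{1/4}\,\frac{t_{\ell+1}-t_\ell}{t_{\ell+1}}\le\frac\eta a\int_{t_\ell}^{t_{\ell+1}}x^{-3/4}\,dx .
\]
\end{itemize}

\emph{Negative correlations.}
For $\rho<0$ we have $\rho^k\ge\rho$ for all $k$, and $\rho^k\ge-\rho^2$ for $k\ge2$. Hence
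\begin{equation}\label{eq:neg}
F(\rho)-\rho\ge\mu|\rho|t\qquad(\rho<0).
\end{equation}
The orbit thus increases while it is negative. Steps with $\rho_\ell\le-1/2$ and $\rho_{\ell+1}<0$ satisfy (c) with $a=1/2$, and together they add at most $8\eta$ to $e_\ell$. By (a), steps with $-1/2<\rho_\ell<0$ preserve the bound $8\eta$. There is at most one step from $\rho_\ell\le-1/2$ to $\rho_{\ell+1}\ge0$, and (b) applies to it. Therefore $e_\ell\le9\eta$ up to and including the first index $\ell_0\le\infty$ with $\rho_{\ell_0}\ge0$. This settles the case $L\le\ell_0$.

\emph{Nonnegative correlations.}
For $\ell\ge\ell_0$ we have $t_{\ell+1}=H(t_\ell)$, where $H(t)=1-F(1-t)$ is increasing. So $(t_\ell)_{\ell\ge\ell_0}$ is monotone. If it is nonincreasing, then (a) gives $e_L\le\max\{9\eta,\eta t_L^{-3/4}\}$.

Suppose that it is increasing. Then $H(t_L)\ge t_L$, and $(H(t)/t)'=-B_F(t)/t^2\le-\mu$. Every step with $t_\ell\le t_L/2$ therefore satisfies (c) with $a=t_L/2$. These steps add at most
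\[
\frac{2\eta}{t_L}\int_0^{t_L}x^{-3/4}\,dx=8\eta t_L^{-3/4}.
\]
On the remaining steps $\eta t_\ell^{-3/4}\le2\eta t_L^{-3/4}$, and we use (a). In both cases $e_L\le9\eta+8\eta t_L^{-3/4}$. Multiplying by $t_L\le1$ completes the proof.
\end{proof}

\begin{corollary}[Upper bound for Task F]\label{cor:F}
$N_{\mathrm F}(\eps,\infty)\le C\log^2(1/\eps)$.
\end{corollary}

\begin{proof}
Use $S_{\delta,\delta^2}$ with $\delta=c\eps^2$. Activations with this signature in common have the same $\kappa(1)\in[1/V,V]$. Apply \eqref{eq:err2} and Theorem~\ref{thm:stab} to their normalized duals, with $\nu=V^{-2}$.
\end{proof}

\subsection{Tangent Kernels of Arbitrary Architectures}

\begin{theorem}[Upper bound for Task T]\label{thm:T}
If $\phi,\psi\in\cA$ have the same $S_{\delta,\tau}$, then their values of $\rho_v$ and $\bar\Theta_v$ differ by at most $C(\delta+L\sqrt\tau)$ on every architecture of depth at most $L$. Hence $N_{\mathrm T}(\eps,L)\le C\log(1/\eps)\log(L/\eps)$.
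\end{theorem}

\begin{proof}
Divide both duals by their common value at $1$, and run the recursions with $\kappa_\theta$. For each path ending at $v$, sum $\sqrt{t_u}\,\mathbf 1_{\{t_u<\tau\}}$ over the parents $u$ of its activation nodes. Let $E_v$ be the largest such sum, so that $E_v\le L\sqrt\tau$. We claim that
\begin{equation}\label{eq:rel}
|\partial_\theta\rho_v|\le e_vt_v,\qquad e_v:=\delta+C_1E_v ,
\end{equation}
for a large constant $C_1$. This is trivial at sources. It passes through sum nodes because $1-|\rho|$ is concave. At an activation node with parent $u$, both $\partial_\theta\rho_u$ and $D(\rho_u)$ vanish if $t_u=0$. Otherwise \eqref{eq:err} gives
\[
|\partial_\theta\rho_v|\le e_u\big(t_u|\kappa_\theta'(\rho_u)|+B_{\kappa_\theta}(t_u)\big)+Ct_u^{3/2}\,\mathbf 1_{\{t_u<\tau\}}.
\]
By \eqref{eq:contract}, the bracket is at most $t_v$, and $t_u\le Ct_v$. This proves \eqref{eq:rel}.

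The number $\kappa_\theta'(1)\ge c$ does not depend on $\theta$, and $\beta:=\kappa_\theta'/\kappa_\theta'(1)$ is a generating function. Expanding the recursion over paths shows that $\bar\Theta_v$ is a convex combination, with weights independent of $\theta$, of products
\[
\rho_{u_0}\,\beta_1\cdots\beta_k,\qquad\beta_i:=\beta(\rho_{u_i}),
\]
where $u_1,\dots,u_k$ are the parents of the activation nodes on a path from $u_0$ to $v$. By \eqref{eq:contract} and convexity,
\[
t|\beta'(\rho)|\le1-|\beta(\rho)|,\qquad\frac{B_{\kappa_\theta}(t)}{t\,\kappa_\theta'(1)}\le1-\beta(1-t)\le1-|\beta(\rho)| .
\]
Together with \eqref{eq:err} and \eqref{eq:rel}, these inequalities give
\[
|\partial_\theta\beta_i|\le2e_v(1-|\beta_i|)+C\sqrt{t_{u_i}}\,\mathbf 1_{\{t_{u_i}<\tau\}}.
\]
(If $t_{u_i}=0$ for one $\theta$, then \eqref{eq:rel} forces this for all $\theta$, and $\beta_i$ is constant.) Finally,
\[
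\sum_i(1-|\beta_i|)\prod_{j\ne i}|\beta_j|\le1,
\]
since the left side is the probability that exactly one of $k$ independent trials fails. The product rule now gives $|\partial_\theta\bar\Theta_v|\le C(\delta+E_v)$. Integrate over $\theta$. For the dimension bound take $\delta=c\eps$ and $\tau=(c\eps/L)^2$.
\end{proof}

\begin{proposition}[Away from the edge of chaos]\label{prop:off}
Consider the architecture \eqref{eq:block}, and put $\chi=r+w\hat\kappa'(1)$. If $|\chi-1|\ge\gamma$ for some $\gamma\in(0,1)$, and $\tau\le c\gamma^2$, then the error in Theorem~\ref{thm:T} is at most $C(\delta+\tau^{1/4}/\gamma)$ at every depth.
\end{proposition}

\begin{proof}
It suffices to bound $\sum_{\ell:\,t_\ell<\tau}\sqrt{t_\ell}$ for each $\theta$. If $\chi\le1-\gamma$, then $t_\ell\le1-\rho_\ell\le2\chi^\ell$, and the sum is at most $\tau^{1/4}\sum_\ell t_\ell^{1/4}\le C\tau^{1/4}/\gamma$.

If $\chi\ge1+\gamma$, then $w\ge c\gamma$. Let $t_\ell<\tau$. When $\rho_\ell>0$, Lemma~\ref{lem:end} gives $t_{\ell+1}\ge(\chi-C\sqrt\tau)t_\ell\ge(1+\gamma/2)t_\ell$. When $\rho_\ell$ and $\rho_{\ell+1}$ are negative, \eqref{eq:neg} gives $t_{\ell+1}\ge(1+c\gamma)t_\ell$. The orbit is monotone in each of its two phases. So the nonzero terms form at most two geometrically increasing runs, and their sum is at most $C\sqrt\tau/\gamma$.
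\end{proof}

\begin{corollary}[Training in the kernel regime]\label{cor:train}
Let $f_T$ solve $\partial_Tf_T(x)=\frac1n\sum_{i=1}^n\bar\Theta(x,x_i)(y_i-f_T(x_i))$, with $f_0=0$ and $|y_i|\le1$. For $T\ge1$, a signature of dimension $O(\log(T/\eps)\log(LT/\eps))$ determines $f_T(x)$ within $\eps$, for every data set, every test point and every architecture of depth at most $L$.
\end{corollary}

\begin{proof}
Both kernels are positive semidefinite and bounded by $1$. Suppose that they differ by at most $\eps'$. The residual vectors have root-mean-square norm at most $1$, and by Duhamel's formula they differ by at most $\eps'T$ in that norm. The predictions therefore differ by at most $\eps'(T+T^2)$.
\end{proof}

\subsection{Unnormalized Networks}

\begin{theorem}[Upper bound for Task U]\label{thm:U}
$N_{\mathrm U}(\eps,L)\le C\big(L+\log^3(1/\eps)\big)$.
\end{theorem}

\begin{proof}
\emph{The signature.}
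Write $\kappa(q,\rho)$ and $\partial_\rho\kappa(q,\rho)=q\,\E[\phi'(\sqrt qX)\phi'(\sqrt qY)]$ as integrals against a Gaussian density that depends on $q$. On compact subsets of $\{\operatorname{Re}q>0\}$, the modulus of this density is a bounded multiple of the density at the real variance $1/\operatorname{Re}(1/q)$. Both functions are therefore analytic in $q$ and bounded near $[1/4,4]$, uniformly in $\phi\in\cA$ and $\rho\in[-1,1]$. If such a function has modulus at most $\delta$ at $n$ Chebyshev points of $[1/4,4]$, then it is $O(n\delta+e^{-cn})$ on that interval \cite[Chapters 8 and 15]{trefethen}.

Record $S_{\delta,\delta^2}(\phi(\sqrt q\,\cdot))$ at $\lceil C\log(1/\delta)\rceil$ Chebyshev points $q$, and record $\kappa(q,\pm1)$ at $\lceil C\log(1/\delta')\rceil$ Chebyshev points. Let $D(q,\rho)$ be the difference of the kernels of two activations with the same record. By \eqref{eq:err2} and interpolation, $|\partial_\rho D|\le C\sqrt\delta$ and $|D(q,\pm1)|\le\delta'$ for $q\in[1/4,4]$. Hence
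\[
|D(q,\rho)|\le\delta'+C\sqrt\delta\,t .
\]

\emph{Propagation.}
For $q\in[1/4,4]$ we have $\operatorname{Var}\phi(\sqrt qX)\ge c$. To see this, let $X'$ be an independent copy of $X$. Then $\E(\phi(X)-\phi(X'))^2\ge2/V$, and the Lipschitz bound shows that a fixed square carries half of this integral. On that square the Gaussian densities are comparable. In particular, $q_1\le2$ forces $\sigma_W^2\le C$.

Run the recursion with $\kappa_\theta$. By induction, $|\partial_\theta q_\ell|\le C^\ell\delta'$ and $q_\ell\in[1/4,4]$, provided that $C^L\delta'$ is small. Layer $\ell$ maps correlations by the generating function $F_\ell=(\sigma_W^2\kappa_\theta(q_\ell,\cdot)+\sigma_b^2)/q_{\ell+1}$, so
\[
|\partial_\theta\rho_{\ell+1}|\le|F_\ell'(\rho_\ell)|\,|\partial_\theta\rho_\ell|+C\sigma_W^2\sqrt\delta\,t_\ell+C^{\ell+1}\delta'.
\]
We have $|F_\ell'|\le C$, and \eqref{eq:contract} gives $t_\ell|F_\ell'(\rho_\ell)|\le t_{\ell+1}$ and $\sigma_W^2t_\ell\le Ct_{\ell+1}$. A second induction yields $|\partial_\theta\rho_\ell|\le C\ell\sqrt\delta\,t_\ell+C_1^\ell\delta'$ for a large constant $C_1$. Take $\delta=(c\eps/L)^2$ and $\delta'=c\eps C_1^{-L}$. The dimension is $O(L+\log^3(L/\eps))=O(L+\log^3(1/\eps))$.
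\end{proof}

\section{Lower Bounds for Arbitrary Signatures}\label{sec:lower}

We use the Borsuk--Ulam theorem, as in the theory of nonlinear widths \cite{devore}. It states that a continuous map from the unit sphere of a $d$-dimensional normed space to $\R^{d-1}$ takes the same value at some pair $\pm\xi$. We thus need large spheres of activations whose antipodal points have different kernels.

\subsection{A Multiscale Family of Convex Activations}

Fix an integer $n\ge0$ and reals $\Omega,P\ge1$. Let $\Xi$ be the space of tuples $\xi=(\xi_0,\dots,\xi_n)$ of real trigonometric polynomials
\[
\xi_j(v)=\sum_{\omega\in(2\pi/P)\mathbb Z,\ |\omega|\le\Omega}\hat\xi_j(\omega)e^{i\omega v},\qquad\|\xi\|:=\max_j\|\xi_j\|_\infty .
\]
Then $\dim\Xi\ge(n+1)\Omega P/(2\pi)$. For $\|\xi\|=1$ and a standard normal $Z$, define
\[
\phi_\xi(x):=\sum_{j=0}^n2^{-j}\int_0^1\Big(1+\tfrac12\xi_j(\log s)\Big)\,\E\big(x-\sqrt j-\sqrt s\,Z\big)_+\;s^{-7/8}\,ds\;-\;c_\xi ,
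\]
where the constant $c_\xi$ makes $m_1=0$. This is a convex function with slopes in $[0,24]$, and $a_2=\E\phi_\xi''(X)/\sqrt2$ is bounded below by an absolute constant. Hence $\phi_\xi\in\cA$. Put
\[
D:=\kappa_{\phi_\xi}-\kappa_{\phi_{-\xi}},\qquad D_1(q,t):=\int_0^t\partial_\rho^2D(q,1-x)\,dx,\qquad D_2(q,t):=\int_0^tD_1(q,x)\,dx .
\]

\begin{lemma}[Separation of antipodal kernels]\label{lem:hard}
We have $\kappa_{\phi_\xi}''(1-t)\le Ct^{-1/4}$ for $0<t\le1$. Let $\Delta:=e^{-C_0(\Omega+n)}$, where $C_0$ is a sufficiently large constant. For each $\|\xi\|=1$ and $k\in\{1,2\}$ there are $q\in[1/2,2]$ and $t\in[\Delta^8e^{-P},\Delta^8]$ with
\[
|D_k(q,t)|\ge\Delta\,t^{k-1/4}.
\]
If $n=0$, one can take $q=1$.
\end{lemma}

\begin{proof}
\emph{The second derivative.}
Let $\rho=1-t$, $q\in[1/2,2]$ and $h=2qt$. Then $\partial_\rho^2\kappa=q^2\,\E[\phi''(\sqrt qX)\phi''(\sqrt qY)]$, and $\phi_\xi''$ is a positive mixture of the densities of $\mathcal N(\sqrt j,s)$. The pair of components $(j,s),(j',s')$ contributes the density at $(\sqrt j,\sqrt{j'})$ of a centered Gaussian vector $(U,U')$ with variances $q+s$ and $q+s'$ and covariance $q\rho$. Direct computation gives
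\[
W:=\operatorname{Var}(U-U')=h+s+s',\qquad\tilde q:=\operatorname{Var}(U\mid U-U')=q+\frac{ss'-q^2t^2}{W}.
\]
Thus $\tilde q\ge1/4$ and $|\tilde q-q|\le W/4$. If $j\ne j'$, the density is at most $C/|\sqrt j-\sqrt{j'}|$, which is summable against $2^{-j-j'}$. If $j=j'$, it equals
\[
\frac{e^{-j/(2\tilde q)}}{2\pi\sqrt{W\tilde q}}=\frac{e^{-j/(2q)}}{2\pi\sqrt{Wq}}+O(1),
\]
uniformly in $j$. With $y:=e^{-1/(2q)}/4$ we obtain
\[
\partial_\rho^2\kappa_{\phi_\xi}=\frac{q^{3/2}}{2\pi}\sum_{j=0}^ny^j\int_0^\infty\!\!\int_0^\infty\frac{\big(1+\frac12\xi_j(\log s)\big)\big(1+\frac12\xi_j(\log s')\big)}{(ss')^{7/8}\,(h+s+s')^{1/2}}\,ds\,ds'+O(1).
\]
Extending the integral beyond $[0,1]^2$ has changed it by only $O(1)$. Rescaling $s$ and $s'$ by $h$ proves the first claim.

\emph{The antipodal difference.}
The terms that are even in $\xi$ cancel in $D$. Dirichlet's integral gives
\[
\int_0^\infty\!\!\int_0^\infty\frac{s^{i\omega}\,ds\,ds'}{(ss')^{7/8}(h+s+s')^{1/2}}=h^{-1/4+i\omega}\Lambda(\omega),\qquad\Lambda(\omega):=\frac{\Gamma(\frac18+i\omega)\,\Gamma(\frac18)\,\Gamma(\frac14-i\omega)}{\sqrt\pi}.
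\]
Set $\Lambda_1=\Lambda/(\frac34+i\omega)$, $\Lambda_2=\Lambda_1/(\frac74+i\omega)$ and $T_{jk}(v)=\sum_\omega\hat\xi_j(\omega)\Lambda_k(\omega)e^{i\omega v}$. Integrating $k$ times in $t$,
\begin{equation}\label{eq:Dk}
D_k(q,t)=\frac{q^{5/4}}{2^{1/4}\pi}\,t^{k-1/4}\Big(\sum_{j=0}^ny^j\,T_{jk}(\log h)+O(t^{1/4})\Big).
\end{equation}

\emph{Inverting the multiplier.}
The function $1/\Lambda_k$ is entire. By Stirling's formula and Cauchy's estimate, it and its derivative are $O(e^{4|\omega|})$ on $\R$. Multiply it by a piecewise linear cutoff that equals $1$ on $[-\Omega,\Omega]$ and vanishes outside $[-\Omega-1,\Omega+1]$. The product has $H^1$ norm $O(e^{5\Omega})$, so it is the Fourier transform of a function with $L^1$ norm $O(e^{5\Omega})$. Convolution with that function maps $T_{jk}$ to $\xi_j$. Hence $|T_{jk}(v)|\ge ce^{-5\Omega}$ for some $j$ and $v$, with $c$ independent of $P$.

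The coefficients of a polynomial of degree $n$ are at most $C^n$ times its supremum on a fixed interval. So some $q\in[1/2,2]$ gives $|\sum_jy^jT_{jk}(v)|\ge cC^{-n}e^{-5\Omega}$, and every $q$ does if $n=0$. Choose $t$ in the stated range with $\log h\equiv v\pmod P$. The error term in \eqref{eq:Dk} is then $O(\Delta^2)$, and the claim follows for large $C_0$.
\end{proof}

\subsection{The Logarithmic Lower Bounds}

\begin{theorem}\label{thm:low}
For $\eps\le\eps_0$ and $L\ge1$,
\[
N_{\mathrm F}(\eps,1)\ge c\log^2\tfrac1\eps,\qquad N_{\mathrm U}(\eps,1)\ge c\log^3\tfrac1\eps,\qquad N_{\mathrm T}(\eps,L)\ge c\log\tfrac1\eps\,\log\tfrac L\eps .
\]
\end{theorem}

\begin{proof}
Let $S$ have dimension $N\le\dim\Xi-3$. By Borsuk--Ulam, there is $\|\xi\|=1$ such that $\phi_\xi$ and $\phi_{-\xi}$ have the same values of $S$, $\kappa(1)$ and $\kappa'(1)$. We show in each case that $S$ is not $\eps$-sufficient. Throughout, $\Omega=c_0\log(1/\eps)$ with a small constant $c_0$.

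\emph{Task F.}
Take $n=0$ and $P=\Omega$. At $q=1$ the matched coordinates give $D(1,1-t)=D_2(1,t)$. By Lemma~\ref{lem:hard}, this has modulus at least $\Delta^{15}e^{-2P}\ge\eps^{1/4}$ for some $t$. A single layer with $w=1$ therefore separates the two activations by more than $\eps$.

\emph{Task U.}
Take $n=\lfloor\Omega\rfloor$ and $P=\Omega$. Again $|D_2(q,t)|\ge\eps^{1/4}$ at some point. Suppose that $S$ is $\eps$-sufficient. A single layer with $\sigma_b^2=1$ and a small constant $\sigma_W^2$ shows that $|D|\le C\eps$ on $[1/2,2]\times[-1,1]$. Lemma~\ref{lem:end} and a difference quotient with step $\eps^{2/3}$ then give $|\partial_\rho D(q,1)|\le C\eps^{1/3}$. Consequently
\[
|D_2(q,t)|=|D(q,1-t)-D(q,1)+t\,\partial_\rho D(q,1)|\le C\eps^{1/3},
\]
which is a contradiction.

\emph{Task T.}
If $L<1/\eps$, the bound follows from the bound for Task F. Otherwise take $n=0$ and $P=\log L$, with $c_0$ so small that $\Delta\ge\eps^{1/20}$. Since $m_1=0$, we have $\hat\kappa'(1)\ge1$. The common weight $w=1/\hat\kappa'(1)$ is therefore admissible, and it places both plain networks at the edge of chaos:
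\[
\rho_{j+1}=1-w+w\hat\kappa(\rho_j),\qquad\Theta_{j+1}=\rho_{j+1}+w\hat\kappa'(\rho_j)\Theta_j,\qquad\Theta_0=\rho_0=1-t.
\]
Let $A(x):=1-w\hat\kappa'(1-x)$. By Lemma~\ref{lem:hard}, $0\le A'(x)\le Cx^{-1/4}$ and $0\le A(x)\le Cx^{3/4}$. The same lemma with $k=1$ provides a $t$ at which the two values of $A(t)$ differ by at least $c\Delta t^{3/4}$.

Choose $\ell=\lceil\Delta^2t^{-3/4}\rceil$. Since $\Delta^8/L\le t\le\Delta^8$, we have
\[
\Delta^2\le\ell t^{3/4}\le2\Delta^2,\qquad\ell\le2\Delta^{-4}L^{3/4}\le2L^{19/20}\le L .
\]
From $t_{j+1}=\int_0^{t_j}(1-A)$ we get $(1-C\Delta^2)t\le t_j\le t$ for $j\le\ell$. Hence $A(t_j)=A(t)+O(\Delta^2t^{3/4})$, and
\[
\bar\Theta_\ell=\frac1{\ell+1}\sum_{j=0}^\ell(1-t_j)\prod_{i=j}^{\ell-1}\big(1-A(t_i)\big)=1-\frac{\ell A(t)}2+O(\Delta^4).
\]
The two tangent kernels thus differ by at least $c\Delta^3-C\Delta^4$, which exceeds $\eps$ when $\eps_0$ is small.
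\end{proof}

\subsection{Linear Growth without Normalization}

\begin{theorem}\label{thm:linear}
For every signature of dimension $N$, there are two activations in $\cA$ with that signature in common whose variances in Task U differ by at least $c$ at some depth $\ell\le C(N+1)$.
\end{theorem}

\begin{proof}
Let $d=N+1$, and let $f_0(x)=x\Phi(x)$ be GELU. The odd functions $u_j(x)=x^{2j+1}e^{-x^2/2}/(2j+1)!!$ satisfy $\|u_j'\|_\infty\le\|u_j''\|_1\le C(j+1)$. For $\xi\in\R^d$ with $\|\xi\|_\infty=1$, put
\[
f_\xi=f_0+\frac{\eta}{d^2}\sum_{j=0}^{d-1}\xi_ju_j,\qquad M_\xi(q)=\kappa_{f_\xi}(q,1),
\]
where $\eta$ is a small constant. Then $f_\xi\in\cA$, and Borsuk--Ulam gives a $\xi$ with $S(f_\xi)=S(f_{-\xi})$. The odd part of $f_0$ is $x/2$, so a Gaussian moment computation gives
\[
M_\xi(q)-M_{-\xi}(q)=\frac{2\eta}{d^2}\,\frac q{(1+q)^{3/2}}\sum_{j=0}^{d-1}\xi_j\Big(\frac q{1+q}\Big)^j .
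\]
By the bound on polynomial coefficients used in Lemma~\ref{lem:hard}, this has modulus at least $e^{-Cd}$ at some $q_0\in[0.9,1.1]$.

For GELU, $M(q)/q=\frac14+\frac14\E[X^2(2\Phi(\sqrt qX)-1)^2]$ has a strictly positive derivative. Define $R(z):=\log M_{-\xi}(q_0e^z)-z$. If $\eta$ is small, it follows that $c_1\le R'\le C_1$ on $|z|\le1/2$, with absolute constants $c_1,C_1>0$. This range of $z$ corresponds to variances inside $[1/2,2]$.

Take $\sigma_b=0$ and $\sigma_W^2=q_0/M_\xi(q_0)$. Under $f_\xi$ the variance stays at $q_0$. Under $f_{-\xi}$, the quantity $z_\ell=\log(q_\ell/q_0)$ obeys
\[
z_{\ell+1}=z_\ell+R(z_\ell)-R(0)+z_1,\qquad e^{-Cd}\le|z_1|\le\tfrac12 .
\]
As long as $|z_\ell|\le1/2$, all the $z_\ell$ with $\ell\ge1$ have the same sign, and $(1+c_1)|z_\ell|\le|z_{\ell+1}|\le(2+C_1)|z_\ell|$. Within $Cd$ layers, $|z_\ell|$ therefore enters the interval $[1/(4+2C_1),\,1/2]$.
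\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Corollary~\ref{cor:F} and Theorems~\ref{thm:T} and~\ref{thm:U}. Theorem~\ref{thm:linear}, with $\rho_0=1$, gives $N_{\mathrm U}(\eps,L)+1\ge cL$. Together with Theorem~\ref{thm:low}, this proves the lower bounds.
\end{proof}

\subsection{Why One-Point Integrals Are Inefficient}

\begin{definition}[Local coordinates]
A coordinate $I$ is \emph{local} if $I(f+u+v)-I(f+v)=I(f+u)-I(f)$ whenever the four arguments lie in $\cA$ and $u,v$ are smooth with disjoint compact supports.
\end{definition}

Every integral $\int G(x,\phi(x),\phi'(x))\,dx$ is local, however nonlinear $G$ is. So are point values, Hermite coefficients, asymptotic slopes and $\TV(\phi')$.

\begin{theorem}[Locality barrier]\label{thm:local}
A signature with $N$ local coordinates that is $\eps$-sufficient for Task F with $L=1$ satisfies $N+2\ge c\,\eps^{-1/4}$.
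\end{theorem}

\begin{proof}
Put $d=N+2$ and $h=1/(Kd)$, where $K$ is a large constant. Fix a smooth nonzero bump $u_*\ge0$ supported in $(0,1)$, and a small constant $\eta$. For $\xi\in\R^d$ with $\|\xi\|_1=1$, define
\[
u_\xi(x)=\eta h\sum_{i=0}^{d-1}\xi_i\,u_*\Big(\frac{x-1}h-Ki\Big).
\]
Let $f_0$ be GELU. By Borsuk--Ulam, there is a $\xi$ for which $f_0\pm u_\xi$ have the same signature and the same $m_2$. Let $i$ maximize $|\xi_i|$, so that $|\xi_i|\ge1/d$. Place one more bump next to the $i$th:
\[
v(x)=\eta h\,u_*\Big(\frac{x-1}h-Ki-1\Big).
\]
The supports of $u_\xi$ and $v$ are disjoint subsets of $[1,2]$. By locality, $f_0\pm u_\xi+v$ also have the same signature and the same $m_2$. All these functions lie in $\cA$, because the perturbations have slope variation $O(\eta)$. By bilinearity,
\[
\big(\kappa_{f_0+u_\xi+v}-\kappa_{f_0-u_\xi+v}\big)-\big(\kappa_{f_0+u_\xi}-\kappa_{f_0-u_\xi}\big)=4\,\E[u_\xi(X)v(Y)].
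\]
At $\rho=1-h^2$, the density of $(X,Y)$ on $[1,2]^2$ is comparable to $h^{-1}e^{-(x-y)^2/(4h^2)}$. The $i$th bump therefore contributes at least $c\eta^2h^3|\xi_i|$ in modulus. The other bumps contribute at most $C\eta^2h^3|\xi_i|\sum_{k\ge1}e^{-(Kk-2)^2/4}$. For large $K$ the total is at least $cd^{-4}$. One of the two pairs thus has normalized kernels that differ by at least $cd^{-4}$.
\end{proof}

\begin{remark}[The nine-dimensional signature]
The first eight coordinates of $\cS_\sigma$ are local, once $g_2$ is squared. On the family just used, the ninth is $C(\phi)=\sup_x|\int_0^x(\phi-\mathrm{ReLU})|$. For small $\eta$ we have $\phi\le\mathrm{ReLU}$ on this family, so $C(\phi)$ is determined by the local coordinate $\int_1^2\phi$. Hence $\cS_\sigma$, evaluated at any $k$ scales, leaves a one-layer kernel error of at least $ck^{-4}$. Conversely, Lemma~\ref{lem:end} shows that $m_2$ and $O(\eps^{-2/3})$ Hermite coefficients suffice for one layer. The optimal local dimension is thus polynomial in $1/\eps$.
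\end{remark}

\section{Related Work}\label{sec:related}

\paragraph{Finite descriptions of activations.}
Our question, and the use of $\TV(\phi')$ as the measure of regularity, come from \cite{mali}. Mean-field theory extracts phases and convergence rates from a few statistics \cite{poole,schoenholz,hayou}. Roberts, Yaida and Hanin \cite{roberts} describe large-depth asymptotics through Taylor coefficients, and they note the instability of the GELU variance map that we use in Theorem~\ref{thm:linear}. A few Gaussian moments determine limiting kernel spectra on nearly orthogonal data \cite{pennington,fan}. Expansions at $\rho=\pm1$ determine eigenvalue decay on the sphere \cite{bietti}. These results concern particular limits or particular features of the kernel. We know of no earlier matching bounds on the number of statistics needed for the whole kernel, over all inputs and depths.

\paragraph{Kernel shaping and approximation.}
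Deep Kernel Shaping and its successor \cite{martens,zhang} use a few constraints to keep a deep kernel well behaved. Simon, Anand and DeWeese \cite{simon} realize prescribed kernels by choosing Hermite coefficients. Han et al.\ \cite{han} approximate general dual activations by truncated Hermite expansions. Hermite coefficients are local, so Theorem~\ref{thm:local} shows that their cost on $\cA$ is necessarily polynomial.

\paragraph{Iterated dual activations.}
Dual activations and their composition along graphs are due to Daniely, Frostig and Singer \cite{daniely}. Liang and Tran-Bach \cite{liang} interpret the iterates as generating functions of branching processes, and Joudaki and Hofmann \cite{joudaki} study their convergence to fixed points. Theorem~\ref{thm:stab} compares two such iterations at all times, including transients of unbounded length. It is known that smooth and kinked activations behave differently at criticality \cite{hayou,xiao}. The formula for $N_{\mathrm T}$ quantifies this sensitivity to small scales.

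\paragraph{Approximation theory.}
Geometrically clustered nodes and root-exponential rates go back to Newman \cite{newman}. Blaschke products are a classical tool for widths of analytic classes \cite{fisher}. Continuous encoders and the Borsuk--Ulam method follow DeVore, Howard and Micchelli \cite{devore}. We add interpolation relative to the tangent gap, its propagation through depth, and the realization of hard kernels by activations of bounded slope variation.

\section{Discussion and Conclusion}\label{sec:conclusion}

Finite signatures do determine the kernels of deep networks, and Theorem~\ref{thm:main} gives their optimal size up to constant factors. Table~\ref{tab:summary} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Quantity predicted & Coordinates allowed & Optimal dimension\\
\midrule
Forward kernel, normalized, identical layers & any & $\Theta(\log^2(1/\eps))$\\
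Forward and tangent kernels, normalized & any & $\Theta(\log(1/\eps)\log(L/\eps))$\\
Forward kernel, unnormalized & any & $\Theta(L+\log^3(1/\eps))$\\
One-layer kernel & local & $\Omega(\eps^{-1/4})$ and $O(\eps^{-2/3})$\\
\bottomrule
\end{tabular}
\caption{Signature dimension for activations of bounded slope variation.}
\label{tab:summary}
\end{table}

\paragraph{Design principles.}
\begin{enumerate}
\item \textbf{Match correlations:} To make two activations interchangeable, match two-point integrals near $\rho=\pm1$. Adding one-point moments or input scales improves the worst-case error only polynomially.
\item \textbf{Normalize:} For identical layers at a fixed variance, a signature that is accurate in the sense of Corollary~\ref{cor:F} never has to be enlarged as the network grows deeper.
\item \textbf{Resolve small scales at criticality:} For tangent kernels of depth $L$, extend the nodes to distance about $(\eps/L)^2$ from the endpoints.
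\end{enumerate}

\paragraph{Limitations.}
The results concern infinite width and training in the kernel regime. They do not cover feature learning. We count exact real coordinates rather than bits, and the constants have not been optimized. Task U assumes inputs of equal norm and variances in a fixed window. The lower bounds are worst-case statements over $\cA$, so smaller families may admit shorter signatures.

\paragraph{Future research directions.}
The leading constants in Theorem~\ref{thm:main} and the exact exponent for local signatures remain open. It would also be valuable to know the signature dimension when depth and width grow together, a regime in which the kernel remains random.

\end{document}
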